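# How Much Engagement Can Engagement-Based Optimization Lose? Exact Worst Cases at Symmetric Equilibria

Claude

*Autonomous unpublished manuscript*

## Abstract

Immorlica, Jagadeesan and Lucier showed that when creators choose both quality and clickbait, ranking by engagement can produce less engagement than ranking by quality. We determine how large this loss can be in their model, at symmetric equilibria and assuming that every user accepts zero-effort content. For each number $P$ of creators, we give an explicit distribution that realized engagement always stochastically dominates, and one family of instances that approaches it at every quantile. When the engagement of clickbait-free content is proportional to its cost, the worst-case ratio to their quality-ranking baseline is exactly $3/e^2\approx0.406$ for two creators. For general $P$ it is an explicit constant $1-\frac{5}{2P}+O(P^{-2})$. Other policies that observe only engagement scores, the current user's type and what that user accepts can do little better: at symmetric equilibria with two creators, none guarantees more than $7/16$. Finally, with free gaming, unit-cost quality and $N$ equally likely user types, we find the least possible consumed quality up to $O(N^{-2})$. For two creators it is $1/(eN)$.

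## 1 Introduction

A platform that maximizes engagement on the available content also changes which content gets made. Immorlica, Jagadeesan and Lucier [IJL24] study this feedback in a game where creators can raise engagement in two ways. Quality is expensive and users like it. Gaming tricks such as clickbait are cheap, but each user tolerates only so much of them.

They show that ranking by engagement can generate less engagement at equilibrium than ranking by quality [IJL24, Theorem 7]. They also show that consumed quality can fall to $1/N$ or below with $N$ user types [IJL24, Proposition 6]. Both results are examples with two creators, and neither comes with a limit on the possible damage. Evaluated numerically, their proof of the first result certifies an engagement ratio of about $0.92$, and their instance has a limiting ratio of about $0.52$. We ask:

> *Over all user populations, how badly can engagement-based optimization perform? Could another use of the same signal do better?*

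Equilibria with heterogeneous users are complicated even for two types, so we do not compute them. We show instead that the audience sizes chosen at any symmetric equilibrium satisfy a linear renewal inequality, whose equality case is the worst case. Throughout, every user accepts zero-effort content, as in the performance results of [IJL24] for heterogeneous users.

- **Realized engagement.** For all costs, engagement metrics and user populations, engagement at a symmetric equilibrium stochastically dominates an explicit distribution (Theorem 1). The bound is approached within the linear example of [IJL24], at every symmetric equilibrium (Theorem 2). When the engagement of pure quality is proportional to its cost, this gives the exact worst-case ratio for every $P$, starting with $3/e^2$ (Corollary 3).

- **Other policies.** The same instances defeat every policy that sees only engagement scores, the current user's type and the items that user accepts. Quality vanishes at all Nash equilibria. At symmetric equilibria, the ratio is asymptotically at most $7/16$ for two creators, and exceeds the guarantee of plain engagement ranking by at most $O(P^{-2})$ in general (Theorem 5).

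- **Content quality.** With free gaming, unit-cost quality and equally likely types, the rate $1/N$ is the worst possible at symmetric equilibria. We find its leading constant for every $P$ (Theorem 6).

### 1.1 Related Work

**Competition between creators.** The closest work is [IJL24], from which we take the model, the baseline and equilibrium existence. Our hard instances modify their geometrically spaced types, and the idea that such types segment the market is theirs. They prove that engagement ranking loses no engagement with one user type in their linear example. We know of no earlier guarantee for general heterogeneous populations in their model.

Other models of creator competition include [BT18, JGS23]. Yao et al. [YLNWX23] bound the price of anarchy of top-$K$ recommendation for user welfare, and Golrezaei, Hajiaghayi and Shin [GHS26] optimize rank-based exposure when creators choose quality. Neither has a gaming action that raises an item's rank while shrinking its audience.

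**Contests and timing games.** With one user type, the game is essentially a complete-information all-pay auction [BKV96]. Our worst case is instead the timing game of Lotker, Patt-Shamir and Tuttle [LPT08], in which each player picks a point of $[0,1]$ and earns the distance to the next larger point, or to $1$. They solve the two-player game and give a numerical method for the unique symmetric equilibrium with more players. Our contribution is to show that this game is extremal among creator games.

**Techniques.** Bounding a bid distribution through deviations to fixed bids is standard in price-of-anarchy analysis (e.g., [ST13]). That argument alone gives Proposition 4. The exchange of quality for gaming at a constant score in Lemma 10 resembles the substitutability obstruction of Kleinberg and Raghavan [KR19].

## 2 Model

### 2.1 Costs, utilities and engagement

There are $P\ge2$ creators, and we write $n=P-1$. An item is a pair $w=(q,g)\in\mathbb R_{\ge0}^2$ of quality and gaming. An *instance* specifies a cost $c(w)\ge0$, an engagement metric $M(w)\ge0$, and utilities $u(w,t)$ for finitely many equally likely types $t$. Type $t$ *accepts* $w$ if $u(w,t)\ge0$.

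Our guarantees use only the following properties. The first three are part of the model of [IJL24].

1. The functions $c$, $M$ and $u$ are continuous in $w$ and strictly increasing in $q$.
2. We have $c(0,0)=0$, and $c(q,0)\to\infty$ as $q\to\infty$.
3. An item accepted by one type is accepted by all higher types.
4. Every type accepts $(0,0)$.

The *reach* $r(w)$ is the fraction of types that accept $w$. By property 3, we may represent the user by a uniform variable $z\in(0,1]$ who accepts $w$ exactly when $z\le r(w)$.

The *return curve* $\varphi$ is defined by $\varphi(c(q,0))=M(q,0)$. Thus $\varphi(s)$ is the engagement obtained by spending $s$ on quality alone. We call an instance *linear* if $\varphi(s)=s$, which covers all proportional returns after rescaling $M$. Linearity does not restrict user utilities or the effects of gaming.

### 2.2 The game and the baseline

Creators choose items simultaneously, and then a user arrives. Under *engagement-based optimization* (EBO), the user consumes the acceptable item with the largest $M$, with uniform tie-breaking. If no item is acceptable, nothing is consumed. A creator earns $1$ if their item is consumed and pays $c(w)$ in any case. This is the payoff convention used in the proofs of [IJL24]. By their Theorem 1, EBO has a symmetric mixed equilibrium in every instance of their model with finitely many types, including both examples below.

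Let $Z$ be the engagement of the consumed item. *Realized engagement* is $\mathrm{RE}=\mathbb E Z$, and *user consumption of quality*, $\mathrm{UCQ}$, is the expected quality of the consumed item. Both count zero when nothing is consumed.

The baseline is *investment-based optimization*, which ranks by $q$. We evaluate it at the equilibrium selected in [IJL24, Theorem 12], where $g=0$ and a creator's cost has distribution function $s^{1/n}$ on $[0,1]$. The winner's cost then has distribution function $s^{P/n}$. In a linear instance the baseline's realized engagement is therefore

$$\mathrm{RE}^{\mathrm I}=\frac{P}{2P-1}.$$

### 2.3 Running examples

**Example 1** ([IJL24, Example 1]). Let $M=q+g$, $c=q+\gamma g$ and $u=q-g/t+\alpha$, where $\gamma\in[0,1)$, $\alpha\ge0$ and types are positive. This instance is linear.

**Example 2** (The ladder $\mathcal L_N$). For $N\ge2$, specialize Example 1 to

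$$\gamma=0,\qquad \alpha=N+1,\qquad t_j=(1+N^{-2})^j-1\quad(1\le j\le N).$$

Type $j$ tolerates about $j/N$ units of gaming, almost regardless of quality. Giving up one type therefore buys a creator slightly more than $1/N$ units of free engagement.

## 3 Worst-case performance at equilibrium

Our bounds are expressed through one function. Let $\xi_1,\xi_2,\dots$ be independent with density $k(a)=n(1-a)^{n-1}$ on $[0,1]$. Define

$$H(x)=\sum_{j\ge0}\Pr[\xi_1+\dots+\xi_j\le x],\qquad v=\frac1{H(1)}.$$

Equivalently, $H=1+k*H$, where $(f_1*f_2)(x)=\int_0^xf_1(x-y)f_2(y)\,dy$. On $[0,1]$ we have $H(x)=e^x$ for $P=2$, and $H(x)=e^x(\cos x+\sin x)$ for $P=3$.

### 3.1 Realized engagement

Writing $|\cdot|$ for Lebesgue measure, let

$$T_P(s)=Pv\,\bigl|\{y\in[0,1]:1-vH(y)>s\}\bigr|,\qquad R_P(\varphi)=Pv\int_0^1\varphi\bigl(1-vH(y)\bigr)\,dy.$$

For example, $T_2(s)=\frac2e\bigl(1+\ln(1-s)\bigr)$ for $0\le s\le1-1/e$.

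**Theorem 1.** *In every instance, every symmetric equilibrium of EBO satisfies*

$$\Pr[Z>\varphi(s)]\ge T_P(s)\qquad\text{for all }s\in[0,1].$$

*In particular, the user consumes an item with probability at least $Pv$, and $\mathrm{RE}\ge R_P(\varphi)$.*

*Proof sketch.* Spending $s$ on pure quality must not be a profitable deviation, so items scoring above $\varphi(s)$ must cover many users. The renewal inequality of Section 4 bounds this coverage in terms of the creators' profit and their spending on those items. Profit plus spending also determines how often those items are consumed. An inequality for $H$ then shows that consumption is smallest when spending is zero and profit is $v$. The full proof is in Appendix C.1.

The ladder matches this bound at all levels at once.

**Theorem 2.** *Fix $P$, and choose any symmetric equilibrium of EBO in each $\mathcal L_N$. As $N\to\infty$, we have $\Pr[Z>s]\to T_P(s)$ for every $s\in[0,1]$. If the metric is replaced by $\varphi(q+g)$, for any continuous, strictly increasing $\varphi\ge0$, then $\mathrm{RE}\to R_P(\varphi)$.*

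In the limit, a creator picks a gaming level $x$ and serves the users whose tolerance lies between $x$ and the next higher level chosen. This is the timing game of [LPT08], and $v$ is its equilibrium payoff.

**Corollary 3.** *The infimum of $\mathrm{RE}/\mathrm{RE}^{\mathrm I}$ over linear instances and symmetric equilibria of EBO is*

$$\rho_P=(2P-1)\,\frac{H(1)-\int_0^1H}{H(1)^2}.$$

*In particular,*

$$\rho_2=\frac3{e^2}\approx0.406,\qquad \rho_3=\frac{5\cos1}{e(1+\sin2)}\approx0.521,\qquad \rho_P=1-\frac5{2P}+O(P^{-2}).$$

In linear instances, then, the loss can approach 59% with two creators but disappears as competition grows. A constant ratio does require a restriction on $\varphi$. The limiting distribution lives below $\varphi(1-v)$, while the baseline extends to $\varphi(1)$. For $\varphi(s)=e^{as}$, the worst-case ratio therefore tends to zero as $a\to\infty$.

Without symmetry we have a weaker bound, which is still sharp to first order in $1/P$.

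**Proposition 4.** *In a linear instance, every coarse correlated equilibrium of EBO, and hence every Nash equilibrium, satisfies*

$$\mathrm{RE}/\mathrm{RE}^{\mathrm I}\ge\Bigl(1-\frac1P\Bigr)^2\Bigl(1-\frac1{2P}\Bigr)=\rho_P-O(P^{-2}).$$

### 3.2 Other policies built on engagement

Call a policy *local* if the distribution of its recommendation depends only on the user's type, the $P$ engagement scores, and the set of items that this user accepts. The policy may be tailored to the instance. Examples include randomized ranking, score caps, minimum scores and personalized engagement targets. Users still consume only items they accept.

**Theorem 5.** *In $\mathcal L_N$, every Nash equilibrium of every local policy satisfies*

$$\mathrm{UCQ}\le\frac1N+\frac1{N^2},\qquad \frac{\mathrm{RE}}{\mathrm{RE}^{\mathrm I}}\le\frac{2P-1}{2P+2}+\frac{14}N.$$

*At a symmetric equilibrium, the ratio is at most $\frac7{16}+\frac{14}N$ for $P=2$, and at most $\rho_P+O(P^{-2})+\frac{14}N$ in general.*

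*Proof sketch.* A creator can replace slightly more than $1/N$ of quality by gaming, keeping the same score and losing at most one type. A local policy cannot detect the change when serving any other type, so the exchange is profitable. Once quality is negligible, engagement $x$ is available only with reach about $1-x$. The full proof is in Appendix C.3.

With two creators, the best guarantee of local policies on linear instances at symmetric equilibria thus lies between $0.406$ and $0.4375$.

Locality is essential. Suppose the platform discards every item that *some* type rejects and ranks the rest by engagement. This is the one-type game for the least tolerant type. By Lemma 7 below, engagement at a symmetric equilibrium has a continuous distribution function $F$. The lowest-scoring items almost never win, so profit is zero. Deviating to pure quality then gives $F(\varphi(s))^n\le s$. Hence $\Pr[Z\le\varphi(s)]\le s^{P/n}$, and realized engagement is at least the baseline's, as in [IJL24, Proposition 8].

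### 3.3 User consumption of quality

**Theorem 6.** *Fix $P$. In every instance with $c(w)=q$ and $N$ equally likely types, every symmetric equilibrium of EBO satisfies*

$$\mathrm{UCQ}\ge\frac{Pv}{2N}-O(N^{-2}).$$

*Every symmetric equilibrium of EBO in $\mathcal L_N$ satisfies $\mathrm{UCQ}=\frac{Pv}{2N}+O(N^{-2})$. The implied constants depend only on $P$.*

*Proof sketch.* Expected spending equals the total slack in the renewal inequality. One side of that inequality is a multiple of $1/N$, while the other varies continuously. The slack is therefore at least a rounding error, which averages $1/(2N)$. In the ladder there is almost no other slack. The full proof is in Appendix C.4.

For two creators, the bound $1/N$ of [IJL24] can thus be lowered asymptotically by a factor of $e$, and no further.

## 4 Structure of equilibria

Fix a symmetric equilibrium $\mu$ of EBO. Let $U\ge0$ be a creator's expected payoff and $E=\int c\,d\mu$ their expected spending. Let $S(w)$ be the probability that $w$ is consumed against $n$ rivals drawn from $\mu$. Then $S(w)\le U+c(w)$ for all $w$, with equality $\mu$-almost everywhere. Write $h=H'$ and $\bar h(p)=\max_{[0,p]}h$.

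**Lemma 7.** *Under $\mu$, reach is positive almost surely and $M(w)$ has no atoms.*

For a set $B$ of items with $\mu(B)=p$, let $r_B:(0,p]\to(0,1]$ be the left-continuous nondecreasing rearrangement of reach on $B$. Define the *slack*

$$\sigma_B=r_B-k*r_B-U.$$

The next lemma is the main structural step. It assumes no relation between the order of items by engagement and their order by reach.

**Lemma 8** (Renewal inequality). *For every measurable $B$ with $\mu(B)=p$:*

*(a) $\sigma_B\ge0$ on $(0,p]$.*

*(b) $U+k*r_B=UH+h*\sigma_B$ on $[0,p]$.*

*(c) Suppose $B$ is the whole space or a set $\{M>m\}$, and let $E_B=\int_Bc\,d\mu$. Then $\int_0^p\sigma_B=E_B$, and an item of $B$ is consumed with probability $P(Up+E_B)$.*

**Lemma 9.** *For $s\in[0,1]$, $B=\{M>\varphi(s)\}$ and $p=\mu(B)$,*

$$1-s\le UH(p)+\bar h(p)E_B.\tag{1}$$

*Moreover,*

$$v\bigl(1-(P+1)E\bigr)\le U\le v(1-nE).\tag{2}$$

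For the ladder, put $\delta=1/N+1/N^2$.

**Lemma 10.** *In $\mathcal L_N$:*

*(a) Under any local policy, every item with $q\ge\delta$ is strictly dominated.*

*(b) Every item with $q<\delta$ and positive reach satisfies $M(w)\le1-r(w)+7/N$.*

*(c) At a symmetric equilibrium of EBO, the slack of the whole space is less than $\delta$ almost everywhere.*

## 5 Discussion

The creator game contains two classical games. With identical users it is an all-pay auction, and creators spend their entire reward. With finely graded users it can approach a timing game, in which creators divide the audience and spend nothing. Among symmetric equilibria, the timing game has the largest creator profit, the most unserved users and the stochastically smallest engagement. Avoiding this outcome requires more information than a local policy uses, such as whether other users reject an item.

We have not determined the exact constant for asymmetric equilibria. For two creators, our results place it between $3/16$ and $3/e^2$. The gap between $3/e^2$ and $7/16$ for local policies also remains open, as does the case of users who reject zero-effort content.

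## A Auxiliary lemmas

The renewal density $h=\sum_{j\ge1}k^{*j}$ satisfies $h=k+k*h$. It is smooth on $[0,1]$ because $k$ is a polynomial there. It need not be monotone, so we track its total decrease $\eta=\int_0^1(h')^-$.

**Lemma 11.** *For $x\in[0,1]$:*

*(a) $n\le h(x)\le P+1$.*

*(b) $Px+n/h(x)\le H(x)\le Px+1$.*

*(c) $H(x)-x\bar h(x)\ge\eta H(1)/n$.*

*Proof.* Let $A_x$ be the distance from $x$ back to the last partial sum $\xi_1+\dots+\xi_j\le x$, allowing $j=0$. Put $G(a)=(1-a)_+^n$. The law of $A_x$ has an atom $G(x)$ at $x$ and density $h(x-a)G(a)$ on $(0,x)$. Therefore

$$1=G+G*h\qquad\text{on }[0,\infty).\tag{3}$$

For $x<1$, the equation $h=k+k*h$ reads $h(x)=\mathbb E[n/(1-A_x)]$. Hence $h\ge n$, and Jensen's inequality gives $\mathbb E[1-A_x]\ge n/h(x)$.

The expected number of steps needed to pass $x$ is $H(x)$, and a step has mean $1/P$. Given $A_x=a$, the mean overshoot is $(1-a)/P$. Wald's identity gives $H(x)=Px+\mathbb E[1-A_x]$. This proves (b) and the lower bound in (a), with $x=1$ following by continuity. We prove the remaining claims in three cases.

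**Case $n=1$.** Here $H=h=e^x\le3$, $\eta=0$, and $H(x)-x\bar h(x)=(1-x)e^x\ge0$.

**Case $n=2$.** Differentiating $H=1+k*H$ gives $H''=2H'-2H$, with $H(0)=1$ and $H'(0)=2$. Thus $H=e^x(\cos x+\sin x)$ and $h=2e^x\cos x$. The function $h$ increases to $h(\pi/4)<3.11$ and then decreases to $h(1)>2.93$. So $\eta<0.18$, and also $3.75<H(1)<3.76$. The expression

$$H(x)-x\bar h(x)=1-\int_0^x\bigl(\bar h(x)-h(y)\bigr)dy$$

is nonincreasing in $x$, so it is at least $3.75-3.11=0.64$. Meanwhile $\eta H(1)/2<0.34$.

**Case $n\ge3$.** Let $\beta(a)=k(a)-nG(a)=na(1-a)_+^{n-1}$. This function is nonnegative and continuously differentiable on $[0,\infty)$, with integral $1/P$. Subtracting $n$ times (3) from $h=k+k*h$ gives $h=n+\beta+\beta*h$. Differentiating and using $h(0)=n$,

$$h'=\chi+\beta*h',\qquad \chi(a)=\beta'(a)+n\beta(a)=n(1-a)_+^{n-2}(1-na^2).$$

Since $\int\beta<1$, the function $h'$ is integrable on $[0,\infty)$. Since $\int\chi=n/P=1-\int\beta$, its integral is $1$. Thus $h(\infty)=P$.

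Next, $(h')^-\le\chi^-+\beta*(h')^-$. Put $a_0=n^{-1/2}$. Using $\int_{a_0}^1\beta=(1-a_0)^n(1+na_0)/P$, we get

$$\int_0^\infty(h')^-\le\frac Pn\int_{a_0}^1(-\chi)=\frac Pn\Bigl(\beta(a_0)-n\int_{a_0}^1\beta\Bigr)=2a_0(1-a_0)^{n-1}.$$

For $n=3$ this is below $0.21$. For $n\ge4$ it is at most $e^{-(n-1)/\sqrt n}\le e^{-3/2}<1/4$. Hence $\eta\le1/4$ and $h\le P+1/4$. By (b),

$$H(x)-x\bar h(x)\ge\frac{n}{P+1/4}-\frac14\ge\frac{12}{17}-\frac14>\frac5{12}\ge\frac{n+2}{4n}\ge\frac{\eta H(1)}n.\qquad\square$$

**Lemma 12.** *Let $p\in[0,1]$ and $\lambda,\varepsilon\ge0$ satisfy $\lambda+nv\varepsilon\le1$. If $\theta=\lambda p+\varepsilon$ is at most $1$, then*

$$\lambda H(p)+\varepsilon\bar h(p)\le H(\theta).$$

*Proof.* The right side minus the left side equals

$$(1-\lambda)\bigl(H(p)-p\bar h(p)\bigr)+\bigl[H(\theta)-H(p)-(\theta-p)\bar h(p)\bigr].$$

By Lemma 11(c) and $1-\lambda\ge nv\varepsilon$, the first term is at least $\eta\varepsilon$. If $\theta\le p$, the bracket is nonnegative because $h\le\bar h(p)$ on $[0,p]$. If $\theta>p$, then $h\ge\bar h(p)-\eta$ on $[p,\theta]$, so the bracket is at least $-\eta(\theta-p)\ge-\eta\varepsilon$. $\square$

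## B Proofs for Section 4

**Proof of Lemma 7.** Suppose items of reach zero have mass $a>0$. These items earn at most zero, while $(0,0)$ earns at least $a^n$. This contradicts equilibrium.

Now suppose $\{M=m\}$ has mass $a>0$, and let $w$ be a best response in this set with positive reach. A small increase in quality keeps every accepting type and wins all ties at $m$. With probability at least $a^n/N$, where $N$ is the number of types, all rivals score $m$ and the user has the highest type. That user accepts all $P$ items. So $S$ rises by at least $(1-1/P)a^n/N$ at arbitrarily small cost, a contradiction. $\square$

**Proof of Lemma 8.** Draw $j$ items independently from $\mu$. The probability that the user accepts some drawn item in $B$ is the expected maximum of $j$ copies of $r(w)\mathbf 1[w\in B]$. The quantile function of this variable is zero up to $1-p$ and equals $r_B(y)$ at $1-p+y$. The probability is therefore

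$$D_j(B)=\int_0^pj(1-p+y)^{j-1}r_B(y)\,dy.\tag{4}$$

In particular, $D_n(B)=(k*r_B)(p)$.

(a) Fix $y\in(0,p]$. Since $\mu$ is atomless, we may choose $B_y\subseteq B$ of mass $y$ consisting of items of smallest reach. Its items have reach at most $r_B(y)$, and (4) gives $D_n(B_y)=(k*r_B)(y)$.

Given $\epsilon>0$, Lemma 7 lets us choose a best response $w\in B_y$ with $\mu(B_y\cap\{M\le M(w)\})<\epsilon$. Outside an event of probability at most $n\epsilon$, every rival in $B_y$ outranks $w$. In that case $w$ is consumed only if $z\le r_B(y)$ and no rival item in $B_y$ is accepted. The event that some such item is accepted is contained in $\{z\le r_B(y)\}$. Hence

$$U\le S(w)\le r_B(y)-(k*r_B)(y)+n\epsilon.$$

Let $\epsilon\to0$.

(b) Iterating $r_B=U+\sigma_B+k*r_B$ gives $r_B=UH+\sigma_B+h*\sigma_B$. Subtract $\sigma_B$.

(c) For these sets $B$, an item of $B$ is consumed exactly when one is accepted. By symmetry,

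$$D_P(B)=P\int_BS\,d\mu=P(Up+E_B).$$

On the other hand, Fubini's theorem and (4) give

$$Up+\int_0^p\sigma_B=\int_0^p(r_B-k*r_B)=\int_0^p(1-p+y)^nr_B(y)\,dy=\frac{D_P(B)}P.\qquad\square$$

**Proof of Lemma 9.** The pure-quality item of cost $s$ is accepted by everyone and ties with probability zero. Its payoff is $1-(k*r_B)(p)-s\le U$. By Lemma 8,

$$1-s\le UH(p)+(h*\sigma_B)(p)\le UH(p)+\bar h(p)E_B,$$

which is (1). Taking $s=0$ and using $h\le P+1$ gives $1\le U/v+(P+1)E$.

For the upper bound in (2), let $B$ be the whole space. Lemma 8 and $h\ge n$ give

$$1\ge r_B(1)\ge UH(1)+(h*\sigma_B)(1)\ge U/v+nE.\qquad\square$$

**Proof of Lemma 10.** Put $b=1+N^{-2}$ and $m_j=\alpha(b^j-1)$, so that $\delta=\alpha(b-1)$. Type $j$ accepts an item of quality $q$ and engagement $m$ exactly when

$$m+\alpha\le b^j(q+\alpha).\tag{5}$$

Call the least accepting type the item's *threshold*. An item of threshold $j$ has $1-r=(j-1)/N$.

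(a) Let $q\ge\delta$. If the reach is at most $1/N$, the payoff is always negative, so $(0,0)$ dominates the item. Otherwise the threshold is some $j<N$. Consider $w'=(q-\delta,g+\delta)$, which has the same engagement. Since $b(q-\delta+\alpha)\ge q+\alpha$, condition (5) shows that types above $j$ accept both items. Types below $j$ reject both. A local policy therefore treats the two items identically for every type except possibly $j$. Switching to $w'$ loses at most $1/N$ and saves $\delta>1/N$.

(b) If the threshold is $j$ and $q<\delta$, then (5) gives $m<m_{j+1}$. With $x=(j+1)/N^2\le3/4$,

$$m_{j+1}\le(N+1)(e^x-1)\le(N+1)(x+x^2)\le\frac{j-1}N+\frac7N.$$

(c) We first show that the set $B$ of items with threshold $j$ and engagement below $m_j$ is null. The item $(0,m_j)$ is free, has threshold $j$, and outranks every item of $B$. It is thus always at least as good as any $w\in B$. It is strictly better when all rivals lie in $B$ and outrank $w$. If $\mu(B)>0$, this event has positive probability for almost every $w\in B$ by Lemma 7, a contradiction.

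EBO is local, so (a) gives $q<\delta$ almost surely. Almost every item of threshold $j$ therefore has engagement in $[m_j,m_{j+1})$. Sorting by decreasing engagement thus sorts by nondecreasing reach. Write $r$ and $\sigma$ for the rearrangement and slack of the whole space. An item with mass $y$ above it has $S=r(y)-(k*r)(y)$. Hence $\sigma(y)=S-U=q<\delta$ almost everywhere. $\square$

## C Proofs for Section 3

### C.1 Proof of Theorem 1

Fix $s$, and let $B=\{M>\varphi(s)\}$ and $p=\mu(B)$. Put $\lambda=U/v$, $\varepsilon=E_B/v$ and $\theta=\lambda p+\varepsilon$. By Lemma 8(c),

$$\Pr[Z>\varphi(s)]=Pv\,\theta.$$

If $\theta\ge1$, this is at least $T_P(s)$.

Suppose $\theta<1$. By (2) and $E_B\le E$, we have $\lambda+nv\varepsilon\le1$. Inequality (1) and Lemma 12 give

$$1-s\le v\bigl(\lambda H(p)+\varepsilon\bar h(p)\bigr)\le vH(\theta).$$

Since $H$ is increasing, $1-vH(y)>s$ implies $y<\theta$. So $T_P(s)\le Pv\,\theta$, as required.

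Taking $s=0$ gives $\Pr[Z>\varphi(0)]\ge Pv$. Together these bounds show that, for every $m\ge0$,

$$\Pr[Z>m]\ge Pv\,\bigl|\{y\in[0,1]:\varphi(1-vH(y))>m\}\bigr|.$$

Integrating over $m$ gives $\mathrm{RE}\ge R_P(\varphi)$. $\square$

### C.2 Proofs of Theorem 2, Corollary 3 and Proposition 4

**Proof of Theorem 2.** Replacing $q+g$ by $\varphi(q+g)$ leaves the game unchanged. By Lemma 10(a), $q<\delta$ almost surely. Thus $E\le\delta$, and (2) gives $U\le v$ and $U\to v$. It follows that $S\le v+\delta$ almost surely.

By Lemma 8, the rearranged reach of the whole space is at least $UH$. Combining this with Lemma 10(b), for any nondecreasing $f\ge0$ we obtain

$$P\int S(w)f(q+g)\,d\mu\le P(v+\delta)\int_0^1f\Bigl(1-UH(y)+\frac7N\Bigr)dy.$$

For $f(x)=\mathbf 1[x>s]$, the left side is $\Pr[Z>s]$ in $\mathcal L_N$. The right side tends to $T_P(s)$, because $H$ is strictly increasing. For $f=\varphi$, the left side is $\mathrm{RE}$ under the modified metric, and the right side tends to $R_P(\varphi)$. Theorem 1 supplies the matching lower bounds. $\square$

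**Proof of Corollary 3.** Each $\mathcal L_N$ has a symmetric equilibrium by [IJL24, Theorem 1]. By Theorems 1 and 2, the infimum is $Pv(1-v\int_0^1H)$ divided by $P/(2P-1)$, which is $\rho_P$.

For $P=2$, we have $H(1)=e$ and $\int_0^1H=e-1$. For $P=3$, we have $H(1)=e(\cos1+\sin1)$ and $\int_0^1H=e\sin1$. In general, Lemma 11 gives $|H(x)-Px-1|\le2/(P+1)$, so

$$\rho_P=\frac{(2P-1)P}{2(P+1)^2}\bigl(1+O(P^{-2})\bigr)=1-\frac5{2P}+O(P^{-2}).\qquad\square$$

**Proof of Proposition 4.** Some creator has expected payoff at most $1/P$. If that creator deviates to pure quality of cost $s'>s$, they win in every realization in which originally $Z\le s$. Hence $\Pr[Z\le s]\le s+1/P$. Integrating gives $\mathrm{RE}\ge\frac12(1-1/P)^2$. Divide by $P/(2P-1)$. $\square$

### C.3 Proof of Theorem 5

By Lemma 10(a), all creators choose $q<\delta$ almost surely. This proves the bound on $\mathrm{UCQ}$.

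Put $x_i=1-r(w_i)$ and $\zeta=1-z$, so that item $i$ is accepted exactly when $x_i\le\zeta$. By Lemma 10(b), $\mathrm{RE}\le J+7/N$, where

$$J=\mathbb E\max\bigl(\{0\}\cup\{x_i:x_i\le\zeta\}\bigr)=\frac12-\frac12\,\mathbb E\sum_{i=0}^PL_i^2.$$

Here $L_0,\dots,L_P$ are the lengths of the intervals into which the $x_i$ cut $[0,1]$. Since $\mathrm{RE}^{\mathrm I}\ge1/2$, the ratio is at most $J/\mathrm{RE}^{\mathrm I}+14/N$.

**Any equilibrium.** We have $\sum L_i^2\ge1/(P+1)$. Thus $J\le P/(2P+2)$, and $J/\mathrm{RE}^{\mathrm I}\le(2P-1)/(2P+2)$.

**Symmetric equilibrium, $P=2$.** Here $J=\mathbb E[x_1x_2-x_1^2-x_2^2+\max(x_1,x_2)]$. Write the common quantile function as $a+f(y)$ with $\int_0^1f=0$. Then

$$J=a-a^2+\int_0^1\bigl((2y-1)f-2f^2\bigr)dy\le\frac14+\int_0^1\frac{(2y-1)^2}8\,dy=\frac7{24}.$$

Dividing by $2/3$ gives $7/16$.

**Symmetric equilibrium, any $P$.** The quantity $\mathbb E\sum L_i^2$ is the probability that no $x_i$ separates two independent uniform points $\zeta,\zeta'$. It equals $\mathbb E(1-|Y-Y'|)^P$, where $Y=F(\zeta)$, $Y'=F(\zeta')$, and $F$ is the distribution function of $x_i$. For $\ell\in[0,1]$, the Cauchy–Schwarz inequality gives

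$$\mathbb E(\ell-|Y-Y'|)_+=\int_{-\ell}^1\Pr\bigl[Y\in[a,a+\ell]\bigr]^2da\ge\frac{\ell^2}{1+\ell}\ge\ell^2-\ell^3.$$

By Taylor's formula, $(1-x)^P=\int_0^1P(P-1)(1-\ell)^{P-2}(\ell-x)_+\,d\ell$ for $x\in[0,1]$. Therefore

$$\mathbb E\sum L_i^2\ge\frac2{P+1}-\frac6{(P+1)(P+2)}.$$

This gives $J/\mathrm{RE}^{\mathrm I}\le1-\frac5{2P}+O(P^{-2})=\rho_P+O(P^{-2})$. $\square$

### C.4 Proof of Theorem 6

All implied constants depend only on $P$, so we may assume $N\ge4(P+1)$. Write $r$ and $\sigma$ for the rearrangement and slack of the whole space. By Lemma 8,

$$X:=r-\sigma=U+k*r=UH+h*\sigma,\qquad\int_0^1\sigma=E.$$

Since $r$ is a positive nondecreasing step function, $X$ is continuous, strictly increasing and piecewise polynomial.

**Lemma 13.** *Suppose $E\le2/N$. Let $f$ be piecewise continuous with period $1/N$, values in $[0,2/N]$ and mean $\bar f$. Then $\int_0^1f(X(y))\,dy=\bar f+O(N^{-2})$.*

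*Proof.* By (2), $U\ge v/2$. Thus $1/(Uh)$ and its derivative are $O(1)$ on $[0,1]$. Also $X'-Uh=n\sigma+h'*\sigma$ has $L^1$ norm $O(1/N)$.

Let $\Psi(x)=\int_0^x(f-\bar f)$, so that $|\Psi|\le2/N^2$ by periodicity. Then

$$\int_0^1\bigl(f(X)-\bar f\bigr)=\int_0^1\frac{(\Psi\circ X)'}{Uh}-\int_0^1\bigl(f(X)-\bar f\bigr)\frac{X'-Uh}{Uh}.$$

The first term is $O(N^{-2})$ by integration by parts. The second is $O(N^{-2})$ because $|f-\bar f|\le2/N$. $\square$

**Lower bound.** Since $S=U+q$ almost surely,

$$\mathrm{UCQ}=P\int(U+q)q\,d\mu\ge P(U+E)E\ge PvE.$$

The last step uses that $P(U+E)$ is the probability of consumption, which is at least $Pv$ by Theorem 1. If $E>2/N$, we are done.

Otherwise let $\psi(x)=\lceil Nx\rceil/N-x$. Since $r$ is a multiple of $1/N$ and $r\ge X$, we have $\sigma\ge\psi(X)$. Lemma 13 gives $E\ge1/(2N)-O(N^{-2})$, which proves the lower bound.

**Upper bound for the ladder.** By Lemma 10(c), $0\le\sigma<1/N+1/N^2$ almost everywhere, so $E\le2/N$. Moreover, $\sigma-\psi(X)$ is a nonnegative multiple of $1/N$. Hence $\sigma\le f(X)$ almost everywhere, where

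$$f=\psi+\frac1N\,\mathbf 1[\psi<N^{-2}].$$

This function has mean $1/(2N)+1/N^2$, so Lemma 13 gives $E\le1/(2N)+O(N^{-2})$. Finally, $S\le v+\delta$ almost surely, and therefore

$$\mathrm{UCQ}\le P(v+\delta)E\le\frac{Pv}{2N}+O(N^{-2}).\qquad\square$$
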